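# Covariance Equivalence in Block-Recursive Simultaneous Equation Models: Characterization and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural equation models with different causal meanings can imply the same covariance matrices. For recursive models with uncorrelated errors, this ambiguity was described completely in the 1990s. For systems of simultaneous equations, which have instruments, feedback and correlated errors, the known rules for generating equivalent models are only sufficient. We settle the problem for all block-recursive systems, with no identification assumption. We prove that two such systems are equivalent exactly when they impose the same rank constraints on the covariance matrix, and we give a criterion that extends "same skeleton and same v-structures." We also give a complete set of four local transformations, one of which exchanges a block of instruments with a block of outcomes. This yields a deterministic polynomial-time test that uses only bipartite matching and graph search. The main tool is the duality between path ranks and edge ranks, which Dai, Albrecht, Spirtes and Zhang recently used for non-Gaussian latent-variable models.

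## 1 Introduction

A structural equation model is usually assessed by comparing its implied covariance matrix with the observed one. A good fit lends the same support to every other model that implies the same covariance matrices, and those models may point their arrows in other directions. Describing all of them is known as the *problem of equivalent models* (Stelzl, 1986; Lee & Hershberger, 1990; MacCallum et al., 1993).

For directed acyclic graphs (DAGs), the problem is solved. Two DAGs are equivalent exactly when they have the same skeleton and v-structures (Verma & Pearl, 1990), and exactly when covered edge reversals connect them (Chickering, 1995). Both results have counterparts for maximal ancestral graphs (Richardson & Spirtes, 2002; Zhang & Spirtes, 2005; Ali et al., 2009). In these classes, conditional independence describes the whole Gaussian model.

Simultaneous equations behave differently. Two instruments for one treatment already impose a constraint that is not a conditional independence. Such a model also contains a *bow*, a direct effect between two variables with correlated errors. Results for bow-free graphs (Nowzohour et al., 2017; van Ommen, 2024) therefore do not apply, and neither do results for feedback with uncorrelated errors (Ghassami et al., 2020). What is available consists of sufficient rules, numerical or computer-algebra checks (Bekker et al., 1994; Bentler & Satorra, 2010), and a classification of acyclic graphs on four vertices (van Ommen & Mooij, 2017).

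Can the theory for DAGs be carried over to simultaneous equations? We study this question for the classical *block-recursive* systems (Fisher, 1961). Their variables fall into ordered blocks. Within a block, any pattern of effects and feedback is allowed and the errors may be arbitrarily correlated. Between blocks, effects run forward and errors are uncorrelated. DAGs, standard instrumental-variable models and textbook simultaneous systems with exclusion restrictions are all special cases.

Our starting point comes from a different setting. Dai et al. (2026) characterized equivalence for linear models with latent variables and independent non-Gaussian noise. They replaced *path ranks*, which count disjoint paths, by the dual *edge ranks*, which count bipartite matchings. This turned equivalence into a question about presentations of transversal matroids. We observe that the equations of one block, whose errors can be recombined freely, behave like their latent variables, so the same idea describes a single block.

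The remaining difficulty is that covariances identify neither the blocks nor their order. Two equivalent systems can disagree even about which variables are the instruments. We resolve this by assembling the edge ranks of all blocks into one invariant. Our contributions are as follows.

1. We introduce *skeleton ranks*, which take the place of adjacencies when there are instruments and feedback (§3).
2. We prove that covariance equivalence, algebraic equivalence and equality of rank constraints coincide, and we give a criterion that extends the one of Verma and Pearl (Theorem 1).
3. We give a complete set of transformations that extends the one of Chickering (Theorem 2).
4. We decide equivalence in deterministic polynomial time (Theorem 3).

## 2 Problem Setup

We first define the models and their equivalence (§2.1), and then separate a model into one factor per block (§2.2).

### 2.1 Preliminaries for Block-Recursive Models

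**Sets and matrices.** Let $V$ be a set of $n$ variables. We write $X+u$ and $X-u$ for adding and removing an element, $M_{X,Y}$ for a submatrix, and $e_v$ for a unit vector. For positive definite $\Sigma$, put
$$\Sigma_{X,Y\mid C}=\Sigma_{X,Y}-\Sigma_{X,C}\Sigma_{C,C}^{-1}\Sigma_{C,Y}.$$
"Generic" means outside a proper algebraic subset of the parameter space.

**Systems.** A *system* $\mathcal G$ is a digraph on $V$ without self-loops, together with a partition of $V$ into *blocks*, that admits an order. An *order* is a map $g:V\to\{1,2,\dots\}$ whose nonempty level sets are the blocks and which satisfies $g(u)\le g(v)$ for every edge $u\to v$. We fix an arbitrary order for each system, and write $g$ for that of $\mathcal G$ and $h$ for that of $\mathcal H$.

The *past* of a block is the union of all earlier blocks. The *support* of equation $i$ is $S_i=\{i\}\cup\operatorname{pa}(i)$. A matrix $Q$ *follows* $\mathcal G$ if $Q_{iv}=0$ whenever $v\notin S_i$.

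**Models.** The variables satisfy $Q\mathbf x=\varepsilon$. Here $Q$ is invertible, follows $\mathcal G$ and has unit diagonal, and $\Omega=\operatorname{Cov}(\varepsilon)$ is positive definite and block diagonal. Let $\mathcal M(\mathcal G)$ be the Euclidean closure, within the positive definite cone, of the set of covariance matrices
$$\Sigma=Q^{-1}\Omega Q^{-\top}.$$
By rescaling equations and taking limits, we may drop the condition on the diagonal of $Q$. Taking closures, as in Nowzohour et al. (2017), disregards degenerate cases such as an instrument with exactly zero effect.

Let $\rho_{\mathcal G}(X,Y)$ be the maximum rank of $\Sigma_{X,Y}$ over $\mathcal M(\mathcal G)$. These are the numbers given by trek separation (Sullivant et al., 2010; Draisma et al., 2013). For pairwise disjoint $X,Y,C$, the maximum rank of $\Sigma_{X,Y\mid C}$ is
$$\rho_{\mathcal G}(X,Y\mid C):=\rho_{\mathcal G}(X\cup C,Y\cup C)-|C|.$$

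**Definition 1 (Equivalence).** Two systems on $V$ are *equivalent*, written $\mathcal G\sim\mathcal H$, if $\mathcal M(\mathcal G)=\mathcal M(\mathcal H)$. They are *algebraically equivalent* if the same polynomials vanish on the two sets. They are *rank equivalent* if $\rho_{\mathcal G}=\rho_{\mathcal H}$.

Each of these notions implies the next. With Gaussian errors, the first says that the two families of distributions have the same closure.

### 2.2 Reduced Forms: One Factor per Block

For a block $B$ with past $P$, put
$$\Pi_B=\Sigma_{B,P}\Sigma_{P,P}^{-1},\qquad \Phi_B=\Sigma_{B,B\mid P}.$$
The map $\Sigma\mapsto(\Pi_B,\Phi_B)_B$ is a homeomorphism from the positive definite cone onto the tuples with $\Pi_B$ arbitrary and $\Phi_B$ positive definite.

In the model, $\mathbf x_B=-Q_{B,B}^{-1}Q_{B,P}\mathbf x_P+Q_{B,B}^{-1}\varepsilon_B$. The last term is uncorrelated with $\mathbf x_P$ and has arbitrary positive definite covariance. Let $\mathcal R_B$ be the closure of the set of *reduced forms* $-Q_{B,B}^{-1}Q_{B,P}$. Then
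$$\Sigma\in\mathcal M(\mathcal G)\iff \Pi_B\in\mathcal R_B\ \text{ for every block }B.\tag{1}$$

Rescaling columns of $Q$ and taking limits shows that **$\mathcal R_B$ is closed under multiplying any row or column by any real number, including zero.** We use this fact repeatedly.

**Example 1 (Two instruments).** Let $\mathcal G_1$ have blocks $\{1,2\}$ and $\{3,4\}$ and edges $1\to3$, $2\to3$, $3\to4$. Then $\mathcal R_{\{3,4\}}$ consists of the $2\times2$ matrices of rank at most one. The model is defined by $\Sigma_{13}\Sigma_{24}=\Sigma_{14}\Sigma_{23}$, and it implies no conditional independence.

## 3 Graphical Tools for Comparing Systems

In §3.1 we use edge ranks to compare systems with the same blocks. In §3.2 we develop the tools needed when the blocks differ. All proofs are in Appendix A.

### 3.1 Equivalence within a Block via Edge Ranks

**Definition 2 (Edge ranks and block matroids).** For a block $B$ and a set $Z\subseteq V$, the *edge rank* $r(B,Z)$ is the size of a largest matching between equations $i\in B$ and variables $v\in Z$, where $i$ may be matched to $v$ if $v\in S_i$. The *block matroid* $M_B$ is the transversal matroid on $V$ with rank function $r(B,\cdot)$.

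The edge rank equals the generic rank of $Q_{B,Z}$. The set $B$ is a basis of $M_B$, and variables in later blocks are loops. In our setting, the duality of Ingleton & Piff (1973) and Dai et al. (2026) takes the following form.

**Lemma 1 (Covariance ranks as edge ranks).** *Let $B$ be a block with past $P$, and let $X\subseteq B$ and $Y\subseteq P$. Then*
$$\rho_{\mathcal G}(X,Y\mid P\setminus Y)=\max_{\Pi\in\mathcal R_B}\operatorname{rank}\Pi_{X,Y}=r\big(B,\,Y\cup(B\setminus X)\big)-|B\setminus X|.$$
*In particular, these ranks determine $M_B$.*

Two operations change the equations of a block while keeping its matroid. They correspond to the two operations of Dai et al. (2026).

**Definition 3 (Moves within a block).**

- *Edge addition or deletion.* For $i\in B$ and $v\notin S_i$, the edge $v\to i$ may be added if
$$r\big(B,(V\setminus S_i)-v\big)<r(B,V\setminus S_i).$$
This says that $v$ is a coloop of $M_B$ restricted to $V\setminus S_i$. A deletion is the inverse of an addition.
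- *Cycle reversal.* The supports of a block may be permuted among its equations, provided that each $i$ still lies in its own support.

A system is *saturated* if no edge may be added.

An added variable already occurs in some equation of the block, so these moves preserve the order.

**Lemma 2 (Systems with the same blocks).** *Moves within a block preserve every $\mathcal R_B$ and every $M_B$. Conversely, two systems with the same blocks and the same block matroids are connected by such moves, and their saturations agree up to permuting supports within blocks.*

Lemma 2 restates known facts about transversal matroids; Appendix B gives the sources.

### 3.2 Skeleton Ranks: An Invariant across Different Blocks

The skeleton of a DAG records which regression coefficients may be nonzero and forgets their directions. We do the same with whole reduced forms, by placing all of them in one symmetric matrix.

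**Definition 4 (Skeleton ranks).** Let $\mathcal E(\mathcal G)$ be the set of symmetric $V\times V$ matrices $E$ with zero diagonal such that $E_{B,P}\in\mathcal R_B$ for every block $B$ with past $P$. Off-diagonal entries within a block are unrestricted. For disjoint $X,Y\subseteq V$, the *skeleton rank* is
$$\tau_{\mathcal G}(X,Y)=\max_{E\in\mathcal E(\mathcal G)}\operatorname{rank}E_{X,Y}.$$
We call $(X,Y)$ *regular* if $|X|=|Y|=\tau_{\mathcal G}(X,Y)$.

A generic $E$ attains all these maxima at once. The set $\mathcal E(\mathcal G)$ does not depend on the order, since another order only adds or removes zero columns of reduced forms.

For $X\subseteq B$ and $Y\subseteq P$, Lemma 1 expresses $\tau_{\mathcal G}(X,Y)$ as an edge rank. All other values follow from these. Define the *$\mathcal G$-pieces* of $X\times Y$ to be the rectangles
$$(X\cap B)\times(Y\cap P),\qquad (X\cap P)\times(Y\cap B),\qquad (X\cap B)\times(Y\cap B),$$
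where $B$ ranges over the blocks. They partition $X\times Y$. A *tiling* of $(X,Y)$ consists of partitions $X=\bigsqcup_\alpha X_\alpha$ and $Y=\bigsqcup_\alpha Y_\alpha$, indexed by the pieces, such that $|X_\alpha|=|Y_\alpha|$ and $X_\alpha\times Y_\alpha$ lies in piece $\alpha$. Parts may be empty.

**Lemma 3 (Gluing).** *Let $X,Y$ be disjoint and of equal size.*

*(a) If any matrix $E_{X,Y}$ is nonsingular, then some tiling has all $E_{X_\alpha,Y_\alpha}$ nonsingular.*

*(b) The pair $(X,Y)$ is regular if and only if it has a tiling by regular pairs.*

In a DAG, a coefficient is either zero or unrestricted. Here there is a third possibility, so we need two notions of adjacency.

**Definition 5 (Adjacent pairs, free pairs and colliders).** Distinct vertices $u,v$ are *adjacent* if $\tau_{\mathcal G}(\{u\},\{v\})=1$. The pair $\{u,v\}$ is *free* if
$$\tau_{\mathcal G}(X+u,Y+v)\ge\tau_{\mathcal G}(X,Y)+1\quad\text{for all disjoint }X,Y\subseteq V\setminus\{u,v\}.$$
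A vertex $c$ adjacent to both $u$ and $v$ is a *collider* for $\{u,v\}$ if $g(c)\ge\max\{g(u),g(v)\}$.

Pairs within a block are free, and free pairs are adjacent. By the path expansion of the reduced form, a vertex $p$ in the past of $B$ is adjacent to $b\in B$ exactly when some directed path from $p$ to $b$ has all its other vertices in $B$. In Example 1, the pair $\{1,3\}$ is adjacent but not free.

Freeness is defined by ranks, but saturation makes it visible in the graph.

**Lemma 4 (Reading off free pairs).** *Let $\mathcal G$ be saturated, let $B$ be a block with past $P$, and let $b\in B$ and $p\in P$. The following are equivalent.*

1. *The pair $\{b,p\}$ is free.*
2. *For every $i\in B$, if $b\in S_i$ then $p\in S_i$.*
3. *The set $\mathcal E(\mathcal G)$ is closed under arbitrary changes of the entry $E_{bp}=E_{pb}$.*

Saturation does not change $\mathcal E(\mathcal G)$, so statements 1 and 3 are equivalent in every system.

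Our last tool shows how colliders affect covariance ranks. It comes from expanding $\Sigma$ near the identity.

**Lemma 5 (Ranks near independence).** *Let $E\in\mathcal E(\mathcal G)$, and let $X,Y,C$ be pairwise disjoint. Then $\operatorname{rank}E_{X,Y}\le\rho_{\mathcal G}(X,Y\mid C)$. For every $c\notin X\cup Y$, the same bound holds for the $X\times Y$ matrix with entries*
$$E_{xy}+\Big(\mathbb 1\big[g(c)<\max\{g(x),g(y)\}\big]-\mathbb 1[c\in C]\Big)E_{xc}E_{cy}.\tag{2}$$

## 4 The Graphical Characterization of Covariance Equivalence

We first give a criterion for equivalence, and then the transformations that generate an equivalence class.

Let $B$ be a block of $\mathcal G$ with past $P$, and let $B'$ be a block of $\mathcal H$ with past $P'$. We call
$$(U,U')=(B\cap P',\;P\cap B')$$
a *reversed rectangle*. Its side $U'$ precedes $U$ in $\mathcal G$, whereas $U$ precedes $U'$ in $\mathcal H$. Skeleton ranks $\tau$ are *uniform of rank $m$* on $(U,U')$ if $m=\tau(U,U')$ and
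$$\tau(X,Y)=\min\{|X|,|Y|,m\}\quad\text{for all }X\subseteq U,\ Y\subseteq U'.$$

**Theorem 1 (Criterion for equivalence).** *For two systems $\mathcal G$ and $\mathcal H$ on $V$, the following are equivalent.*

*(i) $\mathcal G\sim\mathcal H$.*

*(ii) They are algebraically equivalent.*

*(iii) They are rank equivalent.*

*(iv) The following three conditions hold.*

- **(C1)** *They have the same skeleton ranks.*
- **(C2)** *The skeleton ranks are uniform on every reversed rectangle.*
- **(C3)** *Let $\{u,v\}$ be a pair that is not free, and let $c$ be adjacent to both. Then $c$ is a collider for $\{u,v\}$ in both systems or in neither, unless $u$ and $v$ lie on opposite sides of a reversed rectangle $(U,U')$ with $c\in U\cup U'$.*

For DAGs, $\mathcal E(\mathcal G)$ consists of all symmetric matrices supported on the skeleton, and "free" means "adjacent." Each side of a reversed rectangle has at most one vertex. Thus (C2) is automatic, the exception in (C3) never arises, and we recover the criterion of Verma and Pearl. The theorem also says exactly when a simultaneous system can be replaced by a recursive one.

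**Corollary 1 (Equivalence to a DAG).** *A system $\mathcal G$ is equivalent to a DAG $\mathcal H$ if and only if every adjacent pair of $\mathcal G$ is free, and the two have the same adjacent pairs and the same colliders for nonadjacent pairs.*

To move through an equivalence class, we need operations that change the blocks. Two blocks $A,B$ are *consecutive* if $B$ directly follows $A$ in some order.

**Definition 6 (Moves between blocks).** Let $A,B$ be consecutive blocks.

- *Merge or split.* If every support in $B$ contains every support in $A$, the two blocks may be replaced by $A\cup B$, keeping all edges. A split is the inverse of a merge.
- *Rank reversal.* Let $C$ be a subset of the past of $A$, and let $1\le m\le\min\{|A|,|B|\}$. Suppose that every support in $A$ equals $A\cup C$, that $m$ supports in $B$ equal $A\cup B\cup C$, and that the other supports in $B$ equal $B\cup C$. Then these supports may be replaced by supports of the same form with $A$ and $B$ exchanged.

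The merge is a block version of the familiar rule that trades a direct effect for an error correlation (Lee & Hershberger, 1990). A rank reversal with $|A|=|B|=1$ is a covered edge reversal.

**Theorem 2 (Complete set of transformations).** *We have $\mathcal G\sim\mathcal H$ if and only if $\mathcal G$ can be turned into $\mathcal H$ by edge additions and deletions, cycle reversals, merges and splits, and rank reversals. At most $\binom n2$ moves between blocks are needed.*

**Example 2 (Two instruments, continued).** In $\mathcal G_1$, add $4\to3$, reverse the resulting cycle, and delete $3\to4$. The result has edges $1\to4$, $2\to4$, $4\to3$, so treatment and outcome have changed places.

Alternatively, saturate $\mathcal G_1$ to get $S_1=S_2=\{1,2\}$, $S_3=V$ and $S_4=\{3,4\}$. A rank reversal with $m=1$, followed by deletions, gives the edges $3\to1$, $4\to1$, $1\to2$. Now $3$ and $4$ are the instruments.

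The second equivalence cannot be reached without a rank reversal. The other moves never change the relative order of an adjacent pair that is not free, and $\{1,3\}$ is such a pair.

## 5 Algorithm

The proof of Theorem 2 sorts the blocks of $\mathcal G$ into the order of $\mathcal H$, and this gives a decision procedure.

**Algorithm.** Saturate $\mathcal G$ at the start of each round. Take the longest initial sequence of its blocks on which $h$ is constant within each block and strictly increasing from block to block.

If this sequence covers $V$, the two systems have the same blocks. Accept exactly when their block matroids agree.

Otherwise, let $B$ be the next block and $P$ its past. Let $A$ be the preceding block and $k$ the value of $h$ on $A$, with $k=0$ if $B$ comes first. Put $\ell=\max_{b\in B}h(b)$. Exactly one of the following cases applies.

1. **$\ell\ge k$, and $h$ is not constant on $B$.** Put $B^+=\{b\in B:h(b)=\ell\}$ and $B^-=B\setminus B^+$. Let $F$ consist of $B^-$ and all vertices of $P$ adjacent to a vertex of $B^-$. Replace $S_i$ by $S_i\cap F$ for $i\in B^-$, and by $S_i\cup F$ for $i\in B^+$. Split $B$ into $B^-$ followed by $B^+$.
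2. **$h$ equals $k$ on $B$.** Add all supports in $A$ to every support in $B$. Merge $A$ and $B$.
3. **$\ell<k$.** Put $m=r(B,A)$. If $m=0$, exchange $A$ and $B$ in the order. Otherwise, let $C$ be the set of parents of $A\cup B$ outside $A\cup B$. Replace the supports in $A$ and $B$ by those of Definition 6, and apply the rank reversal.

Reject as soon as a replacement of supports, made in preparation for a move, changes a block matroid. Otherwise, start the next round.

**Theorem 3 (Polynomial-time decision).** *The algorithm accepts if and only if $\mathcal G\sim\mathcal H$. It is deterministic, computes $O(n^3)$ maximum bipartite matchings, and runs in polynomial time. When it accepts, it yields a sequence of moves from $\mathcal G$ to $\mathcal H$.*

**Final remarks.** The algorithm never changes the relative order of a pair on which $g$ and $h$ agree. Background knowledge about order that both systems respect, such as a shared set of exogenous variables, is therefore kept throughout. Theorem 1 also shows that, among block-recursive systems, the ranks of the submatrices of one generic covariance matrix determine the equivalence class.

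## 6 Conclusion and Limitations

We have solved the problem of equivalent models for block-recursive simultaneous equations, with a criterion, a complete set of transformations and a polynomial-time test. Edge ranks describe each block, and skeleton ranks make it possible to compare systems whose blocks differ.

We do not settle equivalence for arbitrary mixed graphs, where rank constraints are not enough (Appendix B). Our models allow hidden confounding through correlated errors but contain no explicit latent variables. A compact representative of each class, analogous to the essential graph of a DAG, remains to be found.

## References

- R. A. Ali, T. S. Richardson and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics* 37, 2009.
- F. Ardila and A. Ruiz. When do two planted graphs have the same cotransversal matroid? *Boletín de la Sociedad Matemática Mexicana* 16, 2010.
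- A. Asiaee, S. Pal, J. O'Quinn and J. P. Long. Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959, 2026.
- P. A. Bekker, A. Merckens and T. J. Wansbeek. *Identification, Equivalent Models, and Computer Algebra*. Academic Press, 1994.
- P. M. Bentler and A. Satorra. Testing model nesting and equivalence. *Psychological Methods* 15, 2010.
- J. A. Bondy. Presentations of transversal matroids. *Journal of the London Mathematical Society* (2) 5, 1972.
- J. A. Bondy and D. J. A. Welsh. Some results on transversal matroids and constructions for identically self-dual matroids. *Quarterly Journal of Mathematics* 22, 1971.
- D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
- H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. *ICLR*, 2026. arXiv:2603.04780.
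- J. Draisma, S. Sullivant and K. Talaska. Positivity for Gaussian graphical models. *Advances in Applied Mathematics* 50, 2013.
- M. Drton, E. Robeva and L. Weihs. Nested covariance determinants and restricted trek separation in Gaussian graphical models. *Bernoulli* 26, 2020.
- R. J. Evans. Model selection and local geometry. *Annals of Statistics* 48, 2020.
- F. M. Fisher. On the cost of approximate specification in simultaneous equation estimation. *Econometrica* 29, 1961.
- A. Ghassami, A. Yang, N. Kiyavash and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.
- A. W. Ingleton and M. J. Piff. Gammoids and transversal matroids. *Journal of Combinatorial Theory B* 15, 1973.
- S. Lee and S. Hershberger. A simple rule for generating equivalent models in covariance structure modeling. *Multivariate Behavioral Research* 25, 1990.
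- R. C. MacCallum, D. T. Wegener, B. N. Uchino and L. R. Fabrigar. The problem of equivalent models in applications of covariance structure analysis. *Psychological Bulletin* 114, 1993.
- C. Marcott. Basis shape loci and the positive Grassmannian. arXiv:1904.13361, 2019.
- C. Nowzohour, M. H. Maathuis, R. J. Evans and P. Bühlmann. Distributional equivalence and structure learning for bow-free acyclic path diagrams. *Electronic Journal of Statistics* 11, 2017.
- T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics* 30, 2002.
- I. Stelzl. Changing a causal hypothesis without changing the fit: some rules for generating equivalent path models. *Multivariate Behavioral Research* 21, 1986.
- S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics* 38, 2010.
- T. van Ommen. Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. *UAI*, 2024.
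- T. van Ommen and J. M. Mooij. Algebraic equivalence of linear structural equation models. *UAI*, 2017.
- T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
- J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.

# Appendix

## A Proofs of Main Results

The implications (i) ⇒ (ii) ⇒ (iii) of Theorem 1 are immediate. After proving the lemmas (§A.1), we show that (iii) implies (iv) (§A.2), that all moves preserve equivalence (§A.3), and that (iv) yields a sequence of moves (§A.4). Together these prove Theorems 1 and 2.

We use two published facts. A *presentation* of a transversal matroid $M$ of rank $d$ is a family of $d$ sets whose partial transversals are the independent sets of $M$.

- **Fact A** (Bondy & Welsh, 1971). Adding $v\notin S_i$ to a set $S_i$ of a presentation gives a presentation of the same matroid if and only if $v$ is a coloop of $M$ restricted to the complement of $S_i$.
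- **Fact B** (due to Mason; see Bondy, 1972). Up to the order of its sets, $M$ has exactly one presentation that is maximal under setwise inclusion.

### A.1 Proofs of the Graphical Tools

**Proof of Lemma 1.** Put $C=P\setminus Y$ and $\Pi=\Pi_B$. Then
$$\Sigma_{X\cup C,\,P}\,\Sigma_{P,P}^{-1}=\begin{pmatrix}\Pi_{X,Y}&\Pi_{X,C}\\0&I\end{pmatrix}.$$
Together with (1), this gives the first equality.

For the second, note that $Q_{B,B}^{-1}Q_{B,B\cup P}=(I,\,-\Pi)$. The columns of this matrix indexed by $(B\setminus X)\cup Y$ have rank $|B\setminus X|+\operatorname{rank}\Pi_{X,Y}$. Maximizing over $Q$ gives the edge rank. Every subset of $B\cup P$ has the form $(B\setminus X)\cup Y$, so these ranks determine $M_B$. ∎

**Proof of Lemma 2.** A cycle reversal permutes the rows of $Q_{B,V}$, which does not change the reduced form.

Suppose that $v\to i$ may be added, and put $Z=V\setminus S_i$. Let $Q'$ be generic for the enlarged system. Equation $i$ contributes nothing to $r(B,Z)$, so deleting column $v$ lowers the rank of $Q'_{B-i,Z}$. Hence some combination $w$ of the rows indexed by $B-i$ restricts to $e_v$ on $Z$. Subtracting $Q'_{iv}w$ from row $i$ gives a matrix that follows the original system and has the same reduced form. Generic reduced forms are dense, so $\mathcal R_B$ does not grow. It cannot shrink either. By Lemma 1, $M_B$ is unchanged.

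For the converse, saturate both systems. The supports of a saturated block form a maximal presentation. Indeed, if a larger family presented the same matroid, so would every intermediate family, and Fact A would allow an addition. By Fact B, the saturated supports of the two systems agree up to a permutation within each block. Such a permutation is a cycle reversal. ∎

**Proof of Lemma 3.** (a) Group the terms of $\det E_{X,Y}$ according to which rows and columns they use in each piece. Since the pieces are rectangles that partition $X\times Y$, this gives
$$\det E_{X,Y}=\sum_{\text{tilings}}\pm\prod_\alpha\det E_{X_\alpha,Y_\alpha}.$$
At least one product is nonzero.

(b) Necessity follows from (a). For sufficiency, take a tiling by regular pairs and a generic $E\in\mathcal E(\mathcal G)$, so that every $E_{X_\alpha,Y_\alpha}$ is nonsingular.

For each block $B$, let $\alpha,\beta,\gamma$ be its three pieces in the order listed in §3.2. In $E_{B,P}$, set to zero all rows outside $X_\alpha\cup Y_\beta$ and all columns outside $Y_\alpha\cup X_\beta$. Within $B$, keep only the entries between $X_\gamma$ and $Y_\gamma$. The resulting symmetric matrix lies in $\mathcal E(\mathcal G)$. Since $X$ and $Y$ are disjoint, the only surviving entries in $X\times Y$ are those of the tiles. That submatrix is therefore nonsingular. ∎

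**Proof of Lemma 4.** *2 ⇒ 3.* By statement 2, replacing the column $Q_{B,p}$ by $Q_{B,p}-tQ_{B,b}$ respects the supports. It adds $t$ to the entry $(b,p)$ of the reduced form and changes nothing else. This invariance passes to the closure.

*3 ⇒ 1.* Choose $E$ with a nonsingular submatrix of $E_{X,Y}$ of size $\tau_{\mathcal G}(X,Y)$, and border that submatrix by row $b$ and column $p$. The new determinant is an affine function of $E_{bp}$ with nonzero slope, so it is nonzero for some value of that entry.

*1 ⇒ 2.* Suppose that $b\in S_i$ and $p\notin S_i$. By saturation, $p$ is not a coloop in $V\setminus S_i$. Hence there is an independent set $J\subseteq(V\setminus S_i)-p$ such that $J+p$ is dependent. The set $J+b$ is independent, because $b$ can be matched to equation $i$, which $J$ does not use.

Extend $J+b$ by elements of the basis $B$ to a basis $K=(B\setminus X)\cup Y$, where $X\subseteq B-b$ and $Y\subseteq P-p$. By Lemma 1, $(X,Y)$ is regular. By freeness, so is $(X+b,Y+p)$. Lemma 1 now shows that $K-b+p$ is a basis. But it contains the dependent set $J+p$, a contradiction. ∎

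**Proof of Lemma 5.** We prove the second assertion first. For $t>0$, put $d_c=1$ and $d_v=t$ for $v\ne c$, and define $E^t_{uv}=d_ud_vE_{uv}$. Then $E^t\in\mathcal E(\mathcal G)$. Write
$$E^t=L+L^\top+\Delta,$$
where $L$ contains the entries $(u,v)$ with $g(u)>g(v)$, and $\Delta$ contains the entries within blocks. For small $t$, the matrix $I+\Delta$ is positive definite. By (1),
$$\Sigma=(I-L)^{-1}(I+\Delta)(I-L)^{-\top}\in\mathcal M(\mathcal G).$$
Expanding gives
$$\Sigma=I+E^t+\big(L^2+(L^\top)^2+LL^\top+L\Delta+\Delta L^\top\big)+O(t^3).$$

Consider distinct $u,v\ne c$. In the parenthesis, a product $E^t_{uw}E^t_{wv}$ with $w\ne c$ is $O(t^4)$. The product with $w=c$ occurs in the five terms, respectively, when the signs of $\big(g(u)-g(c),\,g(v)-g(c)\big)$ are
$$(+,-),\quad(-,+),\quad(+,+),\quad(+,0),\quad(0,+).$$
These are exactly the cases in which $g(c)<\max\{g(u),g(v)\}$. Therefore
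$$\Sigma_{uv}=t^2\Big(E_{uv}+\mathbb 1\big[g(c)<\max\{g(u),g(v)\}\big]E_{uc}E_{cv}\Big)+O(t^3).$$

We also have $\Sigma_{uc}=tE_{uc}+O(t^2)$ and $\Sigma_{C,C}^{-1}=I+O(t)$. For $x\in X$ and $y\in Y$, it follows that
$$\Sigma_{x,C}\Sigma_{C,C}^{-1}\Sigma_{C,y}=t^2\,\mathbb 1[c\in C]\,E_{xc}E_{cy}+O(t^3).$$
Thus $t^{-2}\Sigma_{X,Y\mid C}$ converges to the matrix (2) as $t\to0$. Rank cannot increase in a limit, which proves the bound.

For the first assertion, take $d_v=t$ for every $v$. The limit is then $E_{X,Y}$. ∎

### A.2 Proof from Rank Equivalence to the Criterion

Assume that $\rho_{\mathcal G}=\rho_{\mathcal H}$.

**Step 1: condition (C1).** Let $(X,Y)$ be regular in $\mathcal G$, and choose $E\in\mathcal E(\mathcal G)$ with $E_{X,Y}$ nonsingular. Lemma 3(a), applied to the $\mathcal H$-pieces, gives a tiling whose tiles are regular in $\mathcal G$.

A tile inside a block of $\mathcal H$ is regular in $\mathcal H$. For any other tile, after exchanging its two sides if necessary, $X_\alpha$ lies in a block $B'$ of $\mathcal H$ and $Y_\alpha$ lies in its past $P'$. Lemmas 1 and 5 give
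$$\tau_{\mathcal H}(X_\alpha,Y_\alpha)=\rho_{\mathcal H}(X_\alpha,Y_\alpha\mid P'\setminus Y_\alpha)=\rho_{\mathcal G}(X_\alpha,Y_\alpha\mid P'\setminus Y_\alpha)\ge\tau_{\mathcal G}(X_\alpha,Y_\alpha).$$
So all tiles are regular in $\mathcal H$, and by Lemma 3(b) so is $(X,Y)$.

By symmetry, the two systems have the same regular pairs. A skeleton rank is the largest size of a regular pair of subsets, so (C1) follows. We write $\tau$ for the common function. Adjacency and freeness now mean the same in both systems.

**Step 2: a rank inequality.** Fix $b,p$ with $g(p)<g(b)$ and $h(p)\ne h(b)$. Let $B$ be the block of $\mathcal G$ containing $b$. Let $B'$ be the block of $\mathcal H$ containing whichever of $b,p$ is later in $\mathcal H$. Denote their pasts by $P$ and $P'$, and define
$$(U,U')=\begin{cases}(B\cap B',\ P\cap P')&\text{if }h(p)<h(b),\\(B\cap P',\ P\cap B')&\text{if }h(b)<h(p).\end{cases}$$
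Then $b\in U$ and $p\in U'$. In the second case, $(U,U')$ is a reversed rectangle.

Let $X\subseteq U$ and $Y\subseteq U'$, and let $c\notin X\cup Y$ belong to exactly one of $P$ and $P'$. We claim that
$$\operatorname{rank}\big(E_{X,Y}\pm E_{X,c}E_{c,Y}\big)\le\tau(X,Y)\qquad\text{for all }E\in\mathcal E(\mathcal G)\cup\mathcal E(\mathcal H),\tag{3}$$
with one fixed sign for each of the two systems.

For $E\in\mathcal E(\mathcal H)$, apply Lemma 5 in $\mathcal H$ with $C=P\setminus Y$. The coefficient in (2) is the constant $\mathbb 1[c\in P']-\mathbb 1[c\in P]=\pm1$. By Lemma 1, the bound is $\rho_{\mathcal H}(X,Y\mid C)=\rho_{\mathcal G}(X,Y\mid C)=\tau(X,Y)$. For $E\in\mathcal E(\mathcal G)$, argue in the same way with the systems exchanged and $C=P'\setminus(X\cup Y)$.

**Step 3: condition (C2).** A reversed rectangle with an empty side is uniform. Any other one arises as $(U,U')$ in Step 2.

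Take $X\subseteq U$, $Y\subseteq U'$, $x\in X$ and $c\in U\setminus X$. Then $c\in P'\setminus P$, so (3) applies. Choose a generic $E\in\mathcal E(\mathcal G)$. The entries $E_{X,c}$ lie within $B$, so we may reset them to $s\,e_x$. The matrix in (3) is then $E_{X,Y}$ with row $x$ replaced by $E_{x,Y}\pm sE_{c,Y}$. Dividing that row by $s$ and letting $s\to\infty$ gives
$$\tau(X-x+c,\,Y)\le\tau(X,Y).$$

Since the exchange can be reversed, $\tau(X,Y)$ depends on $X\subseteq U$ only through its size. The same argument in $\mathcal H$ applies to $Y\subseteq U'$. For each $j\le\tau(U,U')$, some pair of $j$-element subsets is regular, and hence all such pairs are. This is uniformity.

**Step 4: condition (C3).** A pair that lies within a block of either system is free. So take $b,p$ as in Step 2. Let $c$ be adjacent to both and a collider in exactly one system, which means that $c$ belongs to exactly one of $P$ and $P'$. Suppose that the exception in (C3) does not apply. Then $c\notin U\cup U'$; when $h(p)<h(b)$, this is automatic. We must show that $\{b,p\}$ is free.

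*Reduction to $(U,U')$.* It suffices to show that $(X_0+b,Y_0+p)$ is regular whenever $(X_0,Y_0)$ is regular and avoids $b$ and $p$. We may further assume that $X_0\subseteq U$ and $Y_0\subseteq U'$.

To see this, tile $(X_0,Y_0)$ by regular pairs along the $\mathcal G$-pieces. Tile its part in $B\times P$ by regular pairs along the $\mathcal H$-pieces. If the resulting part in $U\times U'$ stays regular when $b$ and $p$ are added, then Lemma 3(b), applied first in $\mathcal H$ and then in $\mathcal G$, shows that the whole pair does too.

Put $X=X_0+b$ and $Y=Y_0+p$. We will find, in one of $\mathcal E(\mathcal G)$ and $\mathcal E(\mathcal H)$, matrices $E$ such that
$$E_{X,Y}\text{ is fixed},\qquad E_{X_0,Y_0}\text{ is nonsingular},\qquad E_{X,c}E_{c,Y}=s\,e_be_p^\top,\tag{4}$$
with $s$ arbitrary. The determinant of the matrix in (3) is then an affine function of $s$ with nonzero slope. By (3), $(X,Y)$ is regular.

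*Case 1: $c\notin B\cup P$ or $c\notin B'\cup P'$.* Work in $\mathcal G$ if the first holds, and in $\mathcal H$ otherwise. In that system, $X\cup Y$ lies in the past of the block of $c$. Choose a generic $E$, so that $E_{X_0,Y_0}$ is nonsingular and $E_{cb},E_{cp}\ne0$. In the reduced form of the block of $c$, set all columns other than $b$ and $p$ to zero, and rescale column $b$. This leaves $E_{X,Y}$ unchanged and gives (4).

*Case 2: $c\in B\cap P'$ or $c\in P\cap B'$.* Since $c\notin U\cup U'$, we must have $h(p)<h(b)$. The situation is then symmetric in the two systems, so assume that $c\in P\cap B'$.

Choose a generic $E\in\mathcal E(\mathcal G)$. For each $y\in Y_0$, set row $y$ and column $y$ of $E_{P,P}$ to zero. This is allowed by scaling within the blocks before $B$, and it changes neither $E_{B,P}$ nor the nonzero entry $E_{cp}$. Every pair $\{x,c\}$ with $x\in X$ lies in $B'$ and is therefore free. By Lemma 4, we may reset $E_{X,c}$ to any multiple of $e_b$. This gives (4).

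The two cases are exhaustive, because $c$ belongs to exactly one of $P$ and $P'$. ∎

### A.3 Proofs about the Moves

**Lemma 6 (Soundness).** *Every move preserves $\mathcal M(\mathcal G)$.*

*Proof.* For moves within a block, use Lemma 2 and (1).

A merge can only enlarge the model. Conversely, given $(Q,\Omega)$ for the merged system, replace the rows $Q_{B,V}$ by
$$Q_{B,V}-\Omega_{B,A}\Omega_{A,A}^{-1}Q_{A,V}.$$
This respects the supports, since every support in $B$ contains every support in $A$. The new errors of $B$ are uncorrelated with those of $A$. So the same $\Sigma$ arises from the split system.

For a rank reversal, let $P_0$ be the past of $A$. The set $\mathcal R_A$ consists of all matrices that vanish outside the columns $C$. In block $B$, the matrix $Q_{B,B}$ is an arbitrary invertible matrix, and $Q_{B,A}$ has $m$ arbitrary rows and is otherwise zero. Hence $\mathcal R_B$ consists of all matrices $\Pi$ that vanish outside the columns $A\cup C$ and have $\operatorname{rank}\Pi_{B,A}\le m$.

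With $\Pi=\Pi_B$, the regression matrix of $\mathbf x_B$ on $\mathbf x_{P_0}$ is $\Pi_{B,P_0}+\Pi_{B,A}\Pi_A$, and $\Sigma_{B,A\mid P_0}=\Pi_{B,A}\Phi_A$. The conditions (1) for $A$ and $B$ therefore say exactly that:

- the regression of $\mathbf x_{A\cup B}$ on $\mathbf x_{P_0}$ involves only $C$, and
- $\operatorname{rank}\Sigma_{B,A\mid P_0}\le m$.

These statements are symmetric in $A$ and $B$. All other blocks keep their supports and their pasts. ∎

The next lemma shows how information about free pairs makes the moves available.

**Lemma 7 (Preparing a move).** *Let $\mathcal G$ be saturated, and let $B$ be a block with past $P$. In (b) and (c), let $A$ be the preceding block.*

*(a) Let $B=B^-\sqcup B^+$ with both parts nonempty, and define $F$ as in §5. Suppose that every pair between $F\cap P$ and $B^+$ is free. Then the replacement in case 1 of the algorithm preserves $M_B$ and permits the split.*

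*(b) Suppose that every pair between $\bigcup_{a\in A}S_a$ and $B$ is free. Then every support in $B$ already contains every support in $A$.*

*(c) Suppose that $\tau_{\mathcal G}$ is uniform of rank $m\ge1$ on $(B,A)$. Suppose also that each vertex of $P\setminus A$ either forms a free pair with every vertex of $A\cup B$ or is adjacent to none. Then the replacement in case 3 preserves $M_A$ and $M_B$.*

*Proof.* (a) Take a generic $Q$. Let $\Pi$ be the reduced form of $B$, and let $W$ be the row space of $Q_{B,V}$. The vectors
$$w_b=e_b-\sum_{p\in P}\Pi_{bp}e_p\qquad(b\in B)$$
form a basis of $W$. For $b\in B^-$, the vector $w_b$ is supported in $F$. Consequently,
$$\text{every vector of }W\text{ that vanishes on }B^+\text{ is supported in }F.\tag{5}$$

Let $i\in B$. If $S_i$ misses $B^+$, then (5) gives $S_i\subseteq F$.

If $S_i$ meets $B^+$, then Lemma 4 gives $F\cap P\subseteq S_i$. Suppose that some $f\in B^-$ were missing from $S_i$. Then $w_f$ would restrict to $e_f$ on $V\setminus S_i$, so $f$ would be a coloop there, contrary to saturation. Hence $F\subseteq S_i$.

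The replacement therefore changes only those supports $S_i$ with $i\in B^-$ that meet $B^+$, and it shrinks each of them to $F$. Since $Q_{B^+,B^+}$ is generically invertible, we can clear the $B^+$-entries of these rows by subtracting rows indexed by $B^+$. By (5), the resulting rows are supported in $F$. Thus every generic reduced form also arises from the smaller supports, and both $\mathcal R_B$ and $M_B$ are preserved.

After the replacement, all supports in $B^-$ lie in $F$, which is disjoint from $B^+$. All supports in $B^+$ contain $F$. This permits the split.

(b) Apply Lemma 4 with $i=b$, using $b\in S_b$.

(c) Lemma 1 gives $m=\tau_{\mathcal G}(B,A)=r(B,A)$. The set $C$ of the algorithm consists of the vertices of $P\setminus A$ adjacent to some vertex of $A\cup B$. By Lemma 4, the columns $C$ of both reduced forms can be chosen arbitrarily. The other columns in $P\setminus A$ vanish. Hence
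$$\begin{aligned}
\tau_{\mathcal G}(X,Y)&=\min\{|X|,\ |Y\cap C|\}&&\text{for }X\subseteq A,\ Y\subseteq P\setminus A,\\
\tau_{\mathcal G}(X,Y)&=\min\big\{|X|,\ |Y\cap C|+\min\{|Y\cap A|,m\}\big\}&&\text{for }X\subseteq B,\ Y\subseteq P.
\end{aligned}$$
The supports of Definition 6 give the same values, by the description of their reduced forms in Lemma 6. By Lemma 1, the block matroids agree. ∎

### A.4 Proofs of the Criterion and the Transformational Characterization

Assume (C1)–(C3). We show that the algorithm of §5 turns $\mathcal G$ into $\mathcal H$ by moves. We use its notation. Note that $h\le k$ on $P$ and $h<k$ on $P\setminus A$.

**Step 1: each round succeeds.**

*Case 1.* Let $b\in B^+$, and let $p\in P$ be adjacent to some $c\in B^-$. If $h(p)=\ell$, then $\{b,p\}$ lies in a block of $\mathcal H$ and is free. Otherwise $p$ precedes $b$ in both systems, so the exception in (C3) does not apply. The vertex $c$ is adjacent to both $b$ and $p$. It is a collider in $\mathcal G$, since $g(c)=g(b)$, but not in $\mathcal H$, since $h(c)<h(b)$. By (C3), $\{b,p\}$ is free. Lemma 7(a) applies.

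*Case 2.* All pairs between $A$ and $B$ lie in a block of $\mathcal H$ and are free. Let $b\in B$, and let $p\in P\setminus A$ be a parent of some $c\in A$. Then $p$ precedes $b$ in both systems, and $c$ is adjacent to both. It is a collider in $\mathcal H$ but not in $\mathcal G$. By (C3), $\{b,p\}$ is free. Lemma 7(b) applies.

*Case 3.* The pair $(B,A)$ is a reversed rectangle. By (C2), $\tau$ is uniform on it, of rank $m=r(B,A)$. If $m=0$, there is no edge from $A$ to $B$, and exchanging them gives another order of the same system.

Suppose that $m\ge1$. Then every vertex of $A$ is adjacent to every vertex of $B$. Take $p\in P\setminus A$.

- Suppose that $p$ is adjacent to some $c\in A$, and let $b\in B$. Then $c$ is a collider for $\{b,p\}$ in $\mathcal H$ but not in $\mathcal G$. The exception in (C3) is impossible, because $h(c)=k>\max\{h(b),h(p)\}$. So $\{b,p\}$ is free.
- Suppose that $p$ is adjacent to some $c\in B$, and let $a\in A$. Then $p$ precedes $a$ in both systems, and $c$ is a collider for $\{a,p\}$ in $\mathcal G$ but not in $\mathcal H$. So $\{a,p\}$ is free.

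Free pairs are adjacent, so the conclusion of each item supplies the hypothesis of the other. A vertex $p$ adjacent to any vertex of $A\cup B$ therefore forms a free pair with all of them. Lemma 7(c) applies.

In every case, the replacement of supports preserves the block matroids. By Lemma 2, it can be carried out by moves within blocks.

**Step 2: the conditions persist.** Let $\mathcal G'$, with order $g'$, be the system after the round. By Lemma 6, $\mathcal G'\sim\mathcal G$. By §A.2, the pair $(\mathcal G,\mathcal G')$ satisfies (C1)–(C3). In particular, $(\mathcal G',\mathcal H)$ satisfies (C1).

For (C2), note that blocks untouched by the round keep their pasts. Consider the new blocks $B^+$ in case 1, $A\cup B$ in case 2, and $A$ in case 3. On each of them, $h$ is constant and at least as large as anywhere in its past. They therefore lie in no reversed rectangle with two nonempty sides. The remaining blocks are $B^-$ in case 1 and $B$ in case 3. Each is a subset of $B$ whose past is a subset of $P$. Their reversed rectangles lie inside old ones and remain uniform.

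For (C3), let $\{u,v\}$ be a pair that is not free, and let $c$ be adjacent to both. Such a pair lies within no block of any of the three systems. Name it so that $g(v)<g(u)$.

First suppose that we are in case 3 with $u\in B$ and $v\in A$. The reversed rectangle containing this pair is $(B,A)$, both for $(\mathcal G,\mathcal G')$ and for $(\mathcal G,\mathcal H)$.

- If $c\notin A\cup B$, then (C3) shows that its collider status is the same in all three systems.
- If $c\in A\cup B$, then in both $\mathcal G'$ and $\mathcal H$ it is a collider exactly when $c\in A$.

In every other situation, $g'(v)<g'(u)$, and (C3) for $(\mathcal G,\mathcal G')$ shows that the collider status of $c$ is unchanged. Suppose that it differs from the status in $\mathcal H$. Then some reversed rectangle $(U,U')$ of $(\mathcal G,\mathcal H)$ has $u\in U$, $v\in U'$ and $c\in U\cup U'$.

- If $c\in U'$, then $h(c)=h(v)$ and $c$ is not a collider in $\mathcal G$. It is not one in $\mathcal G'$ either, so $g'(c)<g'(u)$.
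- If $c\in U$, then $c$ and $u$ share a block of $\mathcal G$, and $h(c),h(u)<h(v)$. If that block was split, then $v\in P$ gives $h(v)\le k\le\ell$, so both $c$ and $u$ went to $B^-$. Hence they still share a block.

Either way, $c$ lies in the reversed rectangle of $(\mathcal G',\mathcal H)$ that contains $u$ and $v$. This proves (C3).

**Step 3: termination.** Say that a pair $\{u,v\}$ *agrees* if $g(u)-g(v)$ and $h(u)-h(v)$ have the same sign, counting zero as a sign. A round changes the relative order only of the pairs between $B^-$ and $B^+$, or between $A$ and $B$. All these pairs disagree before the round and agree after it. There are therefore at most $\binom n2$ rounds, each with at most one move between blocks.

At the end, the two systems have the same blocks in the same order. By (C1) and Lemma 1, they have the same block matroids. Lemma 2 completes the sequence of moves. This proves Theorems 1 and 2. ∎

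### A.5 Remaining Results

**Proof of Theorem 3.** If the algorithm accepts, then $\mathcal G\sim\mathcal H$ by Lemmas 2 and 6. If $\mathcal G\sim\mathcal H$, then §A.2 and §A.4 show that it accepts. The bound of $\binom n2$ rounds holds for every input.

To saturate equation $i$, compute a maximum matching between its block and $V\setminus S_i$. The coloops are the variables covered by every maximum matching, and one alternating-path search finds them. They can be added one after another, because deleting a coloop leaves all circuits unchanged. For the same reason, no coloop remains afterwards. The matroid does not change, so each equation needs to be treated only once.

By Lemma 2, equality of block matroids is tested by saturating and comparing the multisets of supports. Each round thus uses $O(n)$ matchings. Recording the additions and permutations gives the sequence of moves. ∎

**Proof of Corollary 1.** In a DAG, every adjacent pair is free. If $\mathcal G\sim\mathcal H$, then (C1) gives the statements about adjacency and freeness. By (C2), a reversed rectangle with a nonadjacent pair on opposite sides has rank zero, so it contains no common neighbor of that pair. Hence (C3) gives the same colliders.

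Conversely, assume the stated conditions. Lemma 4 gives $\mathcal E(\mathcal G)=\mathcal E(\mathcal H)$, so (C1) holds, and (C3) is immediate. A reversed rectangle $(U,U')$ has $|U'|\le1$. If it were not uniform, there would be $c,u\in U$ and $v\in U'$ with $c$ adjacent to $v$ and $u$ not adjacent to $v$. Then $c$ would be a collider for $\{u,v\}$ in $\mathcal G$ but not in $\mathcal H$, contrary to the assumption. So (C2) holds, and Theorem 1 applies. ∎

## B Discussion

### B.1 A Side-by-Side Comparison with DAGs

| | DAGs | Block-recursive systems |
|---|---|---|
| Constraints that decide equivalence | Conditional independences | Rank constraints |
| Undirected invariant | Skeleton | Skeleton ranks |
| Directional invariant | Colliders for nonadjacent pairs | Colliders for pairs that are not free, except inside uniform reversed rectangles |
| Transformations | Covered edge reversals | Edge changes, cycle reversals, merges and splits, rank reversals |

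### B.2 Why Block-Recursiveness Is Needed

Consider the Verma graph, with edges $1\to2$, $1\to3$, $2\to3$, $3\to4$ and a single error correlation between $2$ and $4$. Its covariance matrices satisfy a nontrivial polynomial equation, although no minor vanishes identically (Sullivant et al., 2010; Drton et al., 2020). It is therefore rank equivalent, but not equivalent, to a complete DAG.

With blocks $\{1\},\{2,4\},\{3\}$, the errors are unrestricted within blocks, but the blocks admit no order. With blocks $\{1\},\{2,3,4\}$, there is an order, but the error covariance within a block is restricted. So neither assumption can be dropped from the implication (iii) ⇒ (i) of Theorem 1.

### B.3 Related Work

**A single block.** The method of §3.1 is that of Dai et al. (2026): pass from path ranks to edge ranks, and then change the presentation of a transversal matroid. Ardila & Ruiz (2010) obtained the corresponding graph operations for cotransversal matroids. Marcott (2019) studied the row spaces with a prescribed zero pattern and their dependence on its transversal matroid. We claim no novelty for Lemmas 1 and 2. Our contribution is the comparison of systems with different blocks and different orders.

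**Ideas borrowed for the proofs.** The sorting argument of §A.4 follows the plan of Chickering's (1995) proof for DAGs. Comparing models through their first- and second-order geometry at a common point is a theme of Evans (2020), and Lemma 5 is a version of that idea for ranks.

**Other Gaussian equivalence results.** For bow-free acyclic graphs, Nowzohour et al. (2017) give separate necessary and sufficient conditions, and van Ommen (2024) gives a randomized test for algebraic equivalence. Asiaee et al. (2026) study the recovery of the equivalence class of a bow-free acyclic generating graph. Van Ommen & Mooij (2017) derive constraints for graphs that satisfy the half-trek criterion. Ghassami et al. (2020) treat feedback with uncorrelated errors. Each of these classes is incomparable with the block-recursive one, which allows bows, feedback with correlated errors, and unidentified equations together.
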